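# The Exact Complexity Exponent of Large-scale Lipschitz Monotone Equations with Relative Errors in the Function Values

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The convergence proof for the projection method of Kumam, Vigo-Aguiar and Kumam allows a relative error $1/\sigma<1$ in the search direction, but needs exact values at the trial points. We determine how far this tolerance can be extended. Suppose that every function value has relative error at most a fixed $\alpha\in(0,1)$. For Lipschitz strongly monotone equations with large condition number $\kappa$, the best dimension-independent linear rate is $1-\Theta(\kappa^{-p})$, where $p=\pi/(2\arccos\alpha)$. The lower bound holds for all randomized methods. It is attained by an explicit method that uses the problem constants and stores $O(\log^2\kappa)$ vectors. By comparison, the extragradient method needs $\alpha=O(\kappa^{-1/2})$. For solvable unconstrained Lipschitz monotone equations, $p$ is also the optimal exponent of $1/\varepsilon$ for reaching root-mean-square residual $\varepsilon$.

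**Keywords:** Derivative-free method; Lower complexity bound; Nonlinear equations; Relative error

**MSC:** 65H10; 90C56; 90C60

## 1. Introduction

This paper concerns the system of nonlinear equations (SNE)

$$\mathcal F(x)=0,\quad x\in\mathcal C,\tag{1}$$

with a closed convex set $\mathcal C\subseteq\mathbb R^n$ and a monotone, $L$-Lipschitz map $\mathcal F:\mathbb R^n\to\mathbb R^n$. If $\mathcal F$ is strongly monotone with modulus $\tau$, we write $\kappa=L/\tau$. Such systems describe saddle points and equilibria, and their values are often rounded, compressed or computed by an inner iteration. We therefore assume that an evaluation at $x$ returns only a vector $g$ with

$$\|g-\mathcal F(x)\|\le\alpha\|\mathcal F(x)\|+\delta.\tag{2}$$

Within this bound the errors are arbitrary and may depend on the history. Unless stated otherwise, $\delta=0$.

For exact values, the hyperplane projection technique of Solodov and Svaiter [13] underlies many derivative-free methods; see [6, 17] for recent analyses. Relative errors have been studied mostly for gradient maps. There, gradient descent tolerates every fixed $\alpha<1$ at a cost that remains linear in $\kappa$ [4, 5].

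Much less is known for general monotone maps. Vasin et al. [15] showed, under quasi-strong monotonicity, that the admissible error level of the extragradient method is of order $\kappa^{-1/2}$. We know of no earlier method with a dimension-independent rate for a fixed $\alpha>0$ and all $\kappa$. Nor do we know of a lower bound for all methods whose exponent grows with $\alpha$.

Recently, Kumam, Vigo-Aguiar and Kumam [8] proposed a conjugate gradient projection method with a safeguard $\sigma$. Their proof, which requires $\sigma>1$, uses only one property of the direction:

$$\|d_k+\mathcal F(x_k)\|\le\sigma^{-1}\|\mathcal F(x_k)\|.\tag{3}$$

Thus $-d_k$ may be any vector allowed by (2) with $\alpha=1/\sigma$. Their line search and projection step, however, use exact values. This raises the question whether information of the quality (3) is enough by itself, and at what cost.

In this paper we answer that question. The method of [8] can fail for every $\alpha>0$ (Problem 1), and the cost for the best method is governed by

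$$p(\alpha)=\frac{\pi}{2\arccos\alpha}.$$

For example, $\sigma=2$ gives $p=3/2$, $\sigma=\sqrt2$ gives $p=2$, and $p\to\infty$ as $\sigma\downarrow1$. The results below concern guarantees valid in every dimension, for fixed $\alpha\in(0,1)$ in (i) and (ii). As in [8], $\mathcal F$ may be evaluated outside $\mathcal C$.

(i) For strongly monotone problems with large $\kappa$, reducing the distance to the solution by a factor $\varepsilon\le1/\kappa$ takes $\Theta(\kappa^{p(\alpha)}\log(1/\varepsilon))$ evaluations. The lower bound covers randomized methods.

(ii) Let $\mathcal C=\mathbb R^n$, and let a solution lie within distance $R$ of the initial point. For monotone problems, root-mean-square residual $\varepsilon$ requires $\Omega((LR/\varepsilon)^{p(\alpha)})$ evaluations as $\varepsilon\to0$, and every larger exponent is attained.

(iii) In the setting of (ii), with $0\le\alpha<1$ and $\delta>0$, any fixed multiple greater than one of the level $\delta/(1-\alpha)$ is reached with a number of evaluations polynomial in $LR/\delta$. This level cannot be lowered.

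Our tools have earlier sources. Lower bounds through polynomial approximation are used in [1, 10, 12], and a reduction of randomized methods to block Krylov methods appears in [3]. The algorithm uses Bode's idea [2] of a fractional integrator with constant phase. Its analysis uses multipliers of the type introduced in [16, 18], with exponential weights as in [5, 9]. General multipliers of that type require a gradient map [11], but symmetric ones do not, and we show that they suffice for the optimal exponent. Lemma 2.3 is related to Kato's angle inequality for fractional powers [7].

Section 2 presents the algorithm and its convergence. Section 3 gives the worst-case problems and the lower bounds.

## 2. Algorithm and Convergence Result

We write $\|\cdot\|$ for the Euclidean norm and $P_{\mathcal C}$ for the projection onto $\mathcal C$, which is nonexpansive. Complex powers take their principal values.

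Fix a design level $\beta\in(0,1)$. The constants $c_0,c_1,\dots$ are positive and depend only on $\beta$. Put

$$a=\frac1{p(\beta)}\in(0,1),\qquad b=a-a^2,\qquad \Phi(s)=s^{-a}+s^{-a^2}=s^{-a}(1+s^b),$$

so that $\beta=\cos(a\pi/2)$. To keep the storage low, we replace $\Phi$ by the rational function

$$\Phi_m(s)=\sum_{l=-m}^m\frac{\omega_l}{s+y_l},\qquad y_l=e^{l/\sqrt m},\qquad \omega_l=\frac{\sin(\pi a)\,y_l^{1-a}+\sin(\pi a^2)\,y_l^{1-a^2}}{\pi\sqrt m}.$$

The constant $h_0\in(0,1]$ below depends only on $\beta$ and is fixed in Lemma 2.4. The integer $m$ is chosen as in Lemma 2.1.

**Algorithm 1: Fractional Memory Algorithm for SNE**

**Input.** Choose $x_0\in\mathbb R^n$, $\Delta\in(0,(1-\beta)/2]$, a switch $\iota\in\{0,1\}$ and a budget $N$. Set $q=1-\Delta$, $h=h_0/L$, $\nu=1/(h\Phi_m(\Delta))$, $u_{-m}=\dots=u_m=0$ and $k=0$.

**Step 0.** If $k=N$, stop. Otherwise obtain an inexact value $g_k$ at $x_k$.

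**Step 1.** For $|l|\le m$, update

$$u_l\leftarrow\frac{qu_l+g_k-\iota\nu(x_k-x_0)}{1+y_l}.$$

**Step 2.** Set $x_{k+1}=x_0-h\sum_l\omega_lu_l$, increase $k$ by one and go to Step 0.

Eliminating the vectors $u_l$ gives

$$x_k=x_0-\sum_{j=1}^kK_j\big(g_{k-j}-\iota\nu(x_{k-j}-x_0)\big),\qquad K_j=h\sum_l\frac{\omega_lq^{j-1}}{(1+y_l)^j}.\tag{4}$$

These coefficients satisfy

$$0<K_{j+1}\le qK_j,\qquad \sum_{j\ge1}K_jw^j=hw\,\Phi_m(1-qw),\qquad \sum_{j\ge1}K_j=\frac1\nu.\tag{5}$$

**Assumption 1.**

(A1) There is $x^*\in\mathcal C$ with $\mathcal F(x^*)=0$.

(A2) For some $\tau\ge0$ and all $x,y\in\mathbb R^n$, $(\mathcal F(x)-\mathcal F(y))^T(x-y)\ge\tau\|x-y\|^2$.

(A3) $\mathcal F$ is $L$-Lipschitz on $\mathbb R^n$.

(A4) Every evaluation satisfies (2), with $0\le\alpha<1$ and $\delta\ge0$.

**Lemma 2.1.** *There is $m=O(\log^2(1/(h_0\Delta)))$ such that*

$$|\Phi_m(s)-\Phi(s)|\le h_0\Delta\quad\text{whenever }\operatorname{Re}s\ge\Delta/2.\tag{6}$$

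*For this $m$ we have $\Delta^a/3\le h\nu\le\Delta^a$.*

*Proof.* For $t\in\{a,a^2\}$,

$$s^{-t}=\frac{\sin\pi t}{\pi}\int_{-\infty}^\infty\frac{e^{(1-t)y}}{s+e^y}\,dy.$$

The function $\Phi_m$ results from the trapezoidal rule with step $m^{-1/2}$, truncated at $|y|=\sqrt m$. In the strip $|\operatorname{Im}y|\le\pi/4$ we have $|s+e^y|\ge\max\{|s|,|e^y|\}/\sqrt2$. Hence the integrand is analytic there and bounded by $3\Delta^{-1}e^{-\min\{t,1-t\}|\operatorname{Re}y|}$.

We use [14, Theorem 5.1]. It states that if a function is analytic in $|\operatorname{Im}y|<d$, tends uniformly to zero there, and has $L^1$ norm at most $M$ on each horizontal line, then the infinite trapezoidal rule with step $\eta$ has error at most $2M/(e^{2\pi d/\eta}-1)$. Adding the discarded tails gives a total error $O(\Delta^{-1}e^{-c\sqrt m})$ with $c=c(\beta)>0$. This proves (6).

Finally, $1\le\Delta^{-a^2}\le\Delta^{-a}$ and (6) give $\Delta^{-a}\le\Phi_m(\Delta)\le3\Delta^{-a}$. ∎

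For the analysis, define $\chi=(1+\beta)/2$ and $\rho=\sqrt{q/(1-\chi\Delta)}$. Since $\Delta\le1-\chi$,

$$\chi\le\rho^2\le1-(1-\chi)\Delta,\qquad\text{so}\qquad \rho^N\le e^{-(1-\beta)\Delta N/4}.\tag{7}$$

We identify a sequence $f=(f_k)_{k\ge0}$ in $\mathbb R^n$ with the formal series $\sum_k\rho^{-k}f_kw^k$, and put

$$\langle f,e\rangle_N=\sum_{k=0}^N\rho^{-2k}f_k^Te_k,\qquad\|f\|_N^2=\langle f,f\rangle_N.$$

This is the ordinary inner product of the first $N+1$ coefficients of the two series.

From now on $s$ denotes the function $s(w)=1-qw/\rho$. For $|w|\le1$,

$$\operatorname{Re}s\ge1-q/\rho\ge\chi\Delta\ge\Delta/2,\qquad|s|\le2,\qquad|1-w|\le2|s|.\tag{8}$$

If a scalar function $H$ has real coefficients and is analytic on the closed unit disc, then

$$\|Hf\|_N\le\max_{|w|=1}|H(w)|\;\|f\|_N.\tag{9}$$

To see this, truncate $f$ after degree $N$, which changes neither side, and apply Parseval's identity.

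**Lemma 2.2.** *Let $G$ be monotone and $L$-Lipschitz with $G(0)=0$. For any sequence $e$ and $f_k=G(e_k)$,*

$$\rho\,\langle s^{a/2}f,s^{a/2}e\rangle_N\ge\chi\Delta^a\langle f,e\rangle_N\ge0,\qquad\|sf\|_N\le5L\|se\|_N.\tag{10}$$

*Proof.* Write $(1-w)^{a/2}=\sum_jt_jw^j$. Then $t_0=1$, while $t_1,t_2,\dots$ are negative, decrease in modulus and sum to $-1$. Let $B$ be the lower triangular Toeplitz matrix of order $N+1$ with entries $B_j=t_j(q/\rho)^j$ on its $j$th subdiagonal. Put $D=\operatorname{diag}(\rho^{-k})_{k=0}^N$ and $M=DB^TBD$. Since $M$ is symmetric,

$$\langle s^{a/2}f,s^{a/2}e\rangle_N=\sum_{i,j}M_{ij}f_i^Te_j=\sum_i(M\mathbf 1)_if_i^Te_i-\sum_{i<j}M_{ij}(f_i-f_j)^T(e_i-e_j).$$

For $i<j$,

$$(B^TB)_{ij}=B_{j-i}+\sum_{l=1}^{N-j}B_{j-i+l}B_l\le B_{j-i}+|B_{j-i}|\sum_{l\ge1}|B_l|\le0,$$

so $M_{ij}\le0$. The partial sums $S_k=\sum_{l\le k}t_lq^l$ decrease to $\Delta^{a/2}$, and $(BD\mathbf1)_k=\rho^{-k}S_k$. Therefore

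$$(M\mathbf1)_i=\rho^{-2i}\sum_{l=0}^{N-i}t_l(q/\rho^2)^lS_{i+l}\ge\rho^{-2i}S_i(1-q/\rho^2)^{a/2}\ge\rho^{-2i}\chi^{a/2}\Delta^a.$$

Monotonicity and $\rho\chi^{a/2}\ge\chi$ give the first assertion.

For the second, set $e_{-1}=f_{-1}=0$. Then

$$\|f_k-qf_{k-1}\|\le L\big(\Delta\|e_k\|+q\|e_k-e_{k-1}\|\big)\le L\big(2\Delta\|e_k\|+\|e_k-qe_{k-1}\|\big).$$

Thus $\|sf\|_N\le L(2\Delta\|e\|_N+\|se\|_N)$. By (8) and (9), $\|e\|_N\le(2/\Delta)\|se\|_N$, which completes the proof. ∎

The next lemma is where the relation $\beta=\cos(a\pi/2)$ enters.

**Lemma 2.3.** *There are $c_1,c_2$ such that, for any sequences $f,\xi$ and $v=f+\xi$,*

$$\begin{aligned}&2\langle s^{a/2}f,\,s^{a/2}w\Phi(s)v\rangle_N+c_1\|s^{a/2}f\|_N^2\\&\qquad\ge\beta\|f\|_N^2-\beta^{-1}\|\xi\|_N^2+c_2\big(\|s^{b/2}f\|_N^2+\|s^{b/2}v\|_N^2\big).\end{aligned}\tag{11}$$

*Proof.* Let $|w|=1$ and $\varphi=\arg s\in(-\pi/2,\pi/2)$. Put

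$$U=|s|^aw\Phi(s)=we^{-ia\varphi}(1+s^b),\qquad T=2\operatorname{Re}U-\beta(1+|U|^2).$$

Then $|U|\le3$. By (8), deleting the factor $w$ changes $U$ by at most $6|s|$, and it does not change $|U|$. Hence

$$\begin{aligned}T&\ge2(\cos a\varphi-\beta)+2|s|^b(\cos a^2\varphi-\beta\cos b\varphi)-|s|^{2b}-12|s|\\&\ge2c_0|s|^b-|s|^{2b}-12|s|,\end{aligned}$$

where $c_0=\cos(a^2\pi/2)-\beta>0$. Since $0<b<1$, the last expression is at least $c_0|s|^b$ when $|s|$ is below a threshold depending only on $\beta$. It is bounded for the remaining $|s|\le2$. So there is $c_1$ with $T+c_1|s|^a\ge c_0|s|^b$ on the whole circle.

For vectors $f,\xi\in\mathbb C^n$ and $v=f+\xi$, completing the square gives

$$\begin{aligned}&2\operatorname{Re}(f^*Uv)+c_1|s|^a\|f\|^2-\beta\|f\|^2+\beta^{-1}\|\xi\|^2\\&\qquad=\beta^{-1}\|\xi+\beta\bar Uf\|^2+(T+c_1|s|^a)\|f\|^2\\&\qquad\ge c_2|s|^b(\|f\|^2+\|v\|^2).\end{aligned}\tag{12}$$

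The last step uses $\|v\|\le\|\xi+\beta\bar Uf\|+4\|f\|$ and $|s|^b\le2$.

We now return to sequences. Both sides of (11) depend only on the first $N+1$ coefficients of $f$ and $\xi$. Let $[\cdot]_N$ denote truncation after degree $N$. Replace $\xi$ by $[\xi]_N$ and $f$ by $s^{-a/2}[s^{a/2}f]_N$, which preserves those coefficients.

All the series are now analytic on the closed disc, and $\xi$ and $s^{a/2}f$ are polynomials of degree at most $N$. Replacing the subscript $N$ by $\infty$ therefore leaves the left side of (11) unchanged and can only increase the right side. The resulting inequality is the integral of (12) over the circle, by Parseval's identity. ∎

**Lemma 2.4.** *There are $h_0\in(0,1]$ and $c_3$, depending only on $\beta$, with the following property. Let $G$ be as in Lemma 2.2, let $\xi$ be any sequence, and suppose that*

$$f_k=G(e_k),\qquad e_k=e_0-\sum_{j=1}^kK_j(f_{k-j}+\xi_{k-j}+\nu e_0)\qquad(0\le k\le N).\tag{13}$$

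*Then*

$$E:=\beta\|f\|_N^2-\beta^{-1}\|\xi\|_N^2+(1+\beta)\nu\langle f,e\rangle_N\le\frac{c_3L^2}{\Delta}\|e_0\|^2.\tag{14}$$

*Proof.* Put $v=f+\xi$ and $\psi_k=\nu\big(\sum_{j>k}K_j\big)e_0$. By (5), $\|\psi_k\|\le q^k\|e_0\|$, so $\|\psi\|_N^2\le2\|e_0\|^2/\Delta$ by (8). Up to degree $N$, relation (13) reads

$$e=\Psi-\frac h\rho\,w\Phi(s)v,\qquad\text{where}\quad\Psi=\psi+\frac h\rho\,w\big(\Phi(s)-\Phi_m(s)\big)v.\tag{15}$$

Write

$$X=\|s^{b/2}f\|_N,\qquad Y=\|s^{b/2}v\|_N,\qquad Z=\|\Psi\|_N/h,\qquad Z_0=\|\psi\|_N/h.$$

We use (8) and (9) repeatedly. Since $\|v\|_N\le2Y/\Delta$ and $\rho\ge1/2$, (6) gives

$$Z\le Z_0+4h_0Y.\tag{16}$$

Substitute $w\Phi(s)v=\rho(\Psi-e)/h$ into (11). The term containing $\Psi$ is at most $4XZ$. By (10) and $h\nu\le\Delta^a$, the term containing $e$ is at most $-(1+\beta)\nu\langle f,e\rangle_N$. Hence

$$E+c_2(X^2+Y^2)\le4XZ+c_1\|s^{a/2}f\|_N^2.\tag{17}$$

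It remains to bound the last term. Since $0<1-a-b/2<1$, (10) and (15) give

$$\|sf\|_N\le5L\|se\|_N\le5L(2hZ+12hY)\le60h_0(Z+Y).$$

For $\eta>0$ we have $|s+\eta|\ge\max\{|s|,\eta\}$ and

$$s^{a/2}=\frac{\eta s^{a^2/2}}{s+\eta}\,s^{b/2}+\frac{s^{a/2}}{s+\eta}\,s.$$

Consequently

$$\|s^{a/2}f\|_N\le\eta^{a^2/2}X+60h_0\eta^{a/2-1}(Z+Y).$$

Fix $\eta$ so that $2c_1\eta^{a^2}\le c_2/2$. Using (16) and $4XZ\le c_2X^2/2+8Z^2/c_2$, we find that the right side of (17) is at most

$$c_2X^2+c_4(Z_0^2+h_0^2Y^2),$$

where $c_4$ does not depend on $h_0\in(0,1]$. Take $h_0=\min\{1,\sqrt{c_2/c_4}\}$. Then $E\le c_4Z_0^2\le2c_4L^2\|e_0\|^2/(h_0^2\Delta)$. ∎

In the next two proofs, $\xi_k=g_k-\mathcal F(x_k)$ for $k<N$, and $\xi_N=0$.

**Theorem 2.5.** *Suppose Assumption 1 holds with $\tau>0$, $0<\alpha<1$ and $\delta=0$, and let $p=p(\alpha)$. Run Algorithm 1 with $\beta=\alpha$, $\iota=1$ and $\Delta=\big((1-\alpha)h_0/(2\kappa)\big)^p$. Then*

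$$\|P_{\mathcal C}(x_N)-x^*\|\le c_5\,\kappa^{1+p/2}\exp\!\big(-c_6N\kappa^{-p}\big)\,\|x_0-x^*\|.$$

*The method uses $N$ evaluations and stores $O(\log^2(2\kappa))$ vectors.*

*Proof.* We have $\Delta^a/h=(1-\alpha)\tau/2$, so Lemma 2.1 gives

$$(1-\alpha)\tau/6\le\nu\le(1-\alpha)\tau/2.$$

Since $\nu\le\tau$, the map $G(e)=\mathcal F(x^*+e)-\nu e$ is monotone. Expanding $\|G(e)-G(e')\|^2$ and using (A2) shows that it is also $L$-Lipschitz. With $e_k=x_k-x^*$, relation (4) becomes (13).

By (2), $\|\xi\|_N\le\alpha\|f+\nu e\|_N$. By (A2), $\langle f,e\rangle_N\ge(\tau-\nu)\|e\|_N^2$. Therefore

$$E\ge(1-\alpha)\nu\langle f,e\rangle_N-\alpha\nu^2\|e\|_N^2\ge\nu\big((1-\alpha)\tau-\nu\big)\|e\|_N^2\ge\nu^2\rho^{-2N}\|e_N\|^2.$$

Lemma 2.4 yields $\|e_N\|\le\sqrt{c_3}\,(L/\nu)\Delta^{-1/2}\rho^N\|e_0\|$. The estimate follows from (7) and the nonexpansiveness of $P_{\mathcal C}$. The storage bound follows from Lemma 2.1. ∎

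**Theorem 2.6.** *Suppose Assumption 1 holds with $\mathcal C=\mathbb R^n$ and $\|x_0-x^*\|\le R$. Let $\alpha<\beta<1$ and $0<\varepsilon\le LR/2$. Run Algorithm 1 with $\iota=0$ and $\Delta^a=(1-\beta)(\beta-\alpha)h\varepsilon/(2R)$. Afterwards draw $J\in\{0,\dots,N\}$ with probabilities proportional to $\rho^{-2J}$. Then*

$$\big(\mathbb E\|\mathcal F(x_J)\|^2\big)^{1/2}\le\frac\delta{\beta-\alpha}+\varepsilon$$

*for a budget $N=O\big((LR/\varepsilon)^{p(\beta)}\log(LR/\varepsilon)\big)$, whose constant depends only on $\alpha$ and $\beta$.*

*Proof.* Let $\bar x$ be the zero of the strongly monotone Lipschitz map $x\mapsto\mathcal F(x)+\nu(x-x_0)$. Monotonicity gives $(x_0-\bar x)^T(\bar x-x^*)\ge0$, so $\|x_0-\bar x\|\le R$.

Put $e_k=x_k-\bar x$ and $G(e)=\mathcal F(\bar x+e)-\mathcal F(\bar x)$. Since $\mathcal F(\bar x)=\nu e_0$, relation (4) again becomes (13). As $\langle f,e\rangle_N\ge0$, Lemma 2.4 gives

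$$\beta\|f\|_N\le\|\xi\|_N+\sqrt{c_3/\Delta}\,LR.$$

Divide by $(\sum_{k\le N}\rho^{-2k})^{1/2}\ge\rho^{-N}$, and write $\mathcal R=(\mathbb E\|\mathcal F(x_J)\|^2)^{1/2}$. By (2) and Minkowski's inequality,

$$\beta(\mathcal R-\nu R)\le\alpha\mathcal R+\delta+\sqrt{c_3/\Delta}\,LR\rho^N.$$

Lemma 2.1 gives $\nu R\le(\beta-\alpha)\varepsilon/2$. By (7), the last term is also at most $(\beta-\alpha)\varepsilon/2$ for a budget of the stated order. ∎

## 3. Worst-case Problems and Lower Bounds

We examine three problems, all with $\mathcal C=\mathbb R^n$. The first shows that the method of [8] does not tolerate inexact values. The other two limit every method.

In Problems 1 and 2, let $0<\alpha<1$ and $\delta=0$, identify $\mathbb C$ with $\mathbb R^2$, and put

$$\theta=\arcsin\alpha,\qquad\Omega=e^{i\theta}\cos\theta.$$

Since $|\Omega-1|=\alpha$, multiplying a value by $\Omega$ is an admissible error.

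**Problem 1: A planar linear map.** Fix any parameters of the method of [8], including its safeguard $\sigma>0$ and its largest trial step $\mu$. Let

$$\mathcal F(x)=\eta ie^{-i\theta/2}x,\qquad0<\eta\le\frac{\sin(\theta/2)}{\mu(1+1/\sigma)}.$$

This map is strongly monotone and its zero is the origin. Run the method with $g(x)=\Omega\mathcal F(x)=\lambda x$ in place of $\mathcal F$. Here $|\lambda|\le\eta$ and $\operatorname{Re}\lambda=-|\lambda|\sin(\theta/2)$.

By (3), applied to $g$, the trial point satisfies $\|z_k-x_k\|\le\mu(1+1/\sigma)|\lambda|\|x_k\|$. Hence

$$g(z_k)^Tx_k\le|\lambda|\,\|x_k\|^2\big(-\sin(\theta/2)+\mu(1+1/\sigma)|\lambda|\big)\le0.$$

The projection step, as written in the proof of [8, Lemma 2.2], has the form $x_{k+1}=x_k-t_kg(z_k)$ with $t_k\ge0$. Thus $\|x_{k+1}\|\ge\|x_k\|$ at every step, and from $x_0\ne0$ the iterates never approach the solution.

**Problem 2: A shifted skew-symmetric map.** Let $\kappa=L/\tau>2/\cos\theta$, $p=p(\alpha)$ and $N\ge0$. Put

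$$\ell=\frac{L\cos\theta}2,\qquad r=\frac\tau\ell<1,\qquad\gamma=e^{-3Nr^p},\qquad\Sigma=\{\tau+ite^{i\theta}:0\le t\le\ell\}.$$

Every $\lambda\in\Sigma$ satisfies

$$\operatorname{Re}(\lambda/\Omega)=\tau,\qquad|\lambda/\Omega|\le(\tau+\ell)/\cos\theta\le L.\tag{18}$$

So a strongly monotone map can appear, through its inexact values, to have its spectrum on $\Sigma$ and the conjugate segment. These segments form a wedge around the origin.

**Lemma 3.1.** *There are $\lambda_0,\dots,\lambda_N\in\Sigma$ and weights $\pi_j\ge0$ with sum one such that*

$$\sum_j\pi_j|P(\lambda_j)|^2\ge\gamma^2$$

*for every real polynomial $P$ of degree at most $N$ with $P(0)=1$.*

*Proof.* The case $N=0$ is trivial, so let $N\ge1$. Put $\phi=\pi/2-\theta=\pi/(2p)$. For such a $P$, define

$$V(u)=\frac{P(\tau-\ell u)}{\max_\Sigma|P|}.$$

Since $P$ is real, $|V|\le1$ on both segments $[0,e^{\pm i\phi}]$.

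By Bernstein's growth inequality, a polynomial of degree at most $N$ that is bounded by one on a unit segment is bounded by $(t+\sqrt{t^2-1})^N$ at points whose distances to the endpoints sum to at most $t$. Taking $t=3$ gives $|V|\le6^N$ on the unit disc.

Consider the sector $|u|<1$, $|\arg u|<\phi$. The function $\frac4\pi\operatorname{Re}\arctan(u^p)$ is harmonic and nonnegative there. Its boundary values are zero on the two sides and one on the arc. The maximum principle for the subharmonic function $\log|V|$ gives

$$\log|V(r)|\le\frac{4\log6}\pi N\arctan(r^p)<3Nr^p.$$

Since $V(r)=1/\max_\Sigma|P|$, we obtain $\max_\Sigma|P|>\gamma$.

The admissible polynomials form an affine space of dimension $N$. We have shown that its closed convex subsets $\{P:|P(\lambda)|\le\gamma\}$, $\lambda\in\Sigma$, have empty intersection. Any $N+1$ distinct values of $\lambda$ give a bounded intersection, so by compactness a finite subfamily has empty intersection. Helly's theorem then provides $\lambda_0,\dots,\lambda_N$ with $\max_j|P(\lambda_j)|>\gamma$ for all admissible $P$.

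Finally, $\sum_j\pi_j|P(\lambda_j)|^2$ is convex in $P$ and linear in the weights, which range over a simplex. The minimax theorem gives the required weights. ∎

Below, a *method* is any measurable, possibly randomized rule that chooses evaluation points adaptively and then returns a point $\hat x$. It may know $\tau$, $L$, $\alpha$ and $R$, and its storage is unrestricted.

**Theorem 3.2.** *Let $0<\alpha<1$, $\kappa=L/\tau>2/\sqrt{1-\alpha^2}$, $R>0$ and $n=16(N+1)^3$. For every method with at most $N$ evaluations, there are an affine, $\tau$-strongly monotone, $L$-Lipschitz map on $\mathbb R^n$, with a zero $x^*$ at distance $R$ from $x_0=0$, and values satisfying (2) with $\delta=0$, such that with probability at least $2/3$,*

$$\|\hat x-x^*\|\ge\frac R2\exp\left(-3N\Big(\frac2{\kappa\sqrt{1-\alpha^2}}\Big)^{p(\alpha)}\right).\tag{19}$$

*Proof.* Put $n_0=2(N+1)$ and $d=4(N+1)n_0$. On $\mathbb C^{N+1}=\mathbb R^{n_0}$ define

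$$M=\operatorname{diag}(\lambda_j),\qquad A=\operatorname{diag}(\lambda_j/\Omega),\qquad y=R(\sqrt{\pi_0},\dots,\sqrt{\pi_N})^T,$$

and regard them as real matrices and a real vector. Identify $\mathbb R^n$ with the real $n_0\times d$ matrices under the Frobenius norm, and let $M$ and $A$ act by left multiplication. Let $X^*=yz^T$ for a fixed unit vector $z\in\mathbb R^d$.

For an orthogonal map $Q$ of $\mathbb R^n$, set

$$\mathcal F(x)=QA(Q^Tx-X^*),\qquad g(x)=QM(Q^Tx-X^*).$$

By (18), $\mathcal F$ is $\tau$-strongly monotone and $L$-Lipschitz. Its zero $x^*=QX^*$ has norm $R$, and $\|g(x)-\mathcal F(x)\|=\alpha\|\mathcal F(x)\|$.

Fix the random choices of the method. Draw $Q$ from Haar measure and reveal it only as needed. At each stage $Q$ is known on a subspace $S$, initially $\{0\}$. By invariance of Haar measure, its restriction to $S^\perp$ is conditionally a uniform isometry onto $(QS)^\perp$.

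Let $\Gamma_1,\dots,\Gamma_{N+1}$ be independent standard Gaussian $n_0\times d$ matrices. The $j$th evaluation point $x$ is handled in two steps.

1. If $x\notin QS$, then $Q^T$ maps the normalized component of $x$ orthogonal to $QS$ to a uniform unit vector of $S^\perp$. We realize this vector as the normalized projection of $\Gamma_j$ onto $S^\perp$, and add it to $S$.
2. We reveal $Q$ on the vector $M(Q^Tx-X^*)$, which determines $g(x)$, and add that vector to $S$.

The output $\hat x$ is handled by the first step alone, using $\Gamma_{N+1}$.

Let $W\subseteq\mathbb R^d$ be spanned by the rows of all the $\Gamma_j$. The space $\mathcal W$ of matrices with rows in $W$ is invariant under $M$. By induction, after $j$ evaluations,

$$S\subseteq\operatorname{span}\{MX^*,\dots,M^jX^*\}+\mathcal W.$$

It follows that

$$X^*-Q^T\hat x=P(M)yz^T+Y,$$

where $Y\in\mathcal W$ and $P$ is a real polynomial of degree at most $N$ with $P(0)=1$. Multiply on the right by the orthogonal projector $\Pi$ onto $W^\perp$. This removes $Y$, and Lemma 3.1 gives

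$$\|\hat x-x^*\|\ge\|P(M)y\|\,\|\Pi z\|\ge\gamma R\,\|\Pi z\|.$$

The subspace $W$ is uniformly distributed and has dimension $d/4$, so $\mathbb E(1-\|\Pi z\|^2)=1/4$. By Markov's inequality, $\|\Pi z\|\ge1/2$ with probability at least $2/3$.

Thus (19) holds with probability at least $2/3$ over $Q$ and the random choices of the method. Hence it holds with at least that probability for some fixed $Q$. ∎

**Corollary 3.3.** *Fix $0<\alpha<1$, let $\delta=0$ and $p=p(\alpha)$, and consider guarantees that hold under Assumption 1 in every dimension.*

*(i) Let $\tau>0$, $\kappa\ge4/\sqrt{1-\alpha^2}$ and $0<\varepsilon\le1/\kappa$. The least budget that guarantees $\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|$ with probability at least $1/2$ is $\Theta(\kappa^p\log(1/\varepsilon))$, with constants depending only on $\alpha$.*

*(ii) Let $\tau=0$, $\mathcal C=\mathbb R^n$, $\|x_0-x^*\|\le R$ and $0<\varepsilon<LR\sqrt{1-\alpha^2}/16$. Any budget that guarantees $\mathbb E\|\mathcal F(\hat x)\|^2\le\varepsilon^2$ exceeds*

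$$\frac16\Big(\frac{LR\sqrt{1-\alpha^2}}{16\,\varepsilon}\Big)^p.$$

*For each fixed $p'>p$, a budget of $O((LR/\varepsilon)^{p'})$ suffices.*

*Proof.* (i) The upper bound is Theorem 2.5. Theorem 3.2 forces $3Nr^p\ge\log(1/(2\varepsilon))$, which is at least $\frac12\log(1/\varepsilon)$ because $\varepsilon\le1/4$.

(ii) Apply Theorem 3.2 with modulus $8\varepsilon/R$. If $N$ does not exceed the stated number, then $\gamma\ge e^{-1/2}$. With probability at least $2/3$,

$$\|\mathcal F(\hat x)\|\ge\frac{8\varepsilon}R\|\hat x-x^*\|\ge4e^{-1/2}\varepsilon>2\varepsilon,$$

so the guarantee fails. For the upper bound, use Theorem 2.6 with $\beta>\alpha$ chosen so that $p(\beta)<p'$. ∎

**Problem 3: A truncated linear map.** Let $0\le\alpha<1$, $\delta>0$ and $LR\ge2\delta/(1-\alpha)$. Let $\mathcal B$ be the ball of radius $\delta/(1-\alpha)$ about the origin, and put

$$\mathcal F(x)=P_{\mathcal B}\big(L(x-x^*)\big).$$

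This map is monotone and $L$-Lipschitz. The value $g=0$ satisfies (2) everywhere, so with these values the output of any method is independent of $x^*$.

Take $x_0=0$ and let $x^*$ range over $R$ times the $n$ coordinate vectors. The balls of radius $R/2$ about these points are disjoint. For one of these choices, therefore, $\|\mathcal F(\hat x)\|=\delta/(1-\alpha)$ with probability at least $1-1/n$.

Hence no method guarantees a root-mean-square residual below $\delta/(1-\alpha)$ by a fixed margin in every dimension. Theorem 2.6, with $\beta$ close to one and $\varepsilon$ a small multiple of $\delta$, reaches any fixed larger multiple of this level with a budget polynomial in $LR/\delta$.

## 4. Conclusion

The accuracy that the safeguard of [8] enforces on the search direction is enough, for every $\sigma>1$, to solve Lipschitz strongly monotone equations and solvable unconstrained Lipschitz monotone equations. In high dimension its price is the exponent $\pi/(2\arccos(1/\sigma))$, which no deterministic or randomized method can improve.

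Algorithm 1 needs the problem constants, and we have not optimized how its constants depend on the error level. For absolute errors we have determined the attainable residual level, but not the least cost of approaching it.
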